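# HOW FAR A SINGLE SHAPE-RESTRICTED PROJECTION CAN ADAPT TO THE SMOOTHNESS OF A DENSITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* A decreasing, or decreasing and convex, density on $[0,1]$ that is bounded away from zero is estimated by least squares or maximum likelihood over a convex set of functions of the same shape. The set may depend on the sample size but not on the data. Suppose the estimator has the minimax $L_2$ rate for Hölder smoothness $t$. We determine when it can also be minimax for a lower smoothness $s$, where $s\ge1$ in the decreasing case and $s\ge2$ in the convex case. If arbitrarily flat densities are allowed it never can, and its worst-case error is at least of order $n^{-s/(2t+1)}$. For decreasing densities with slope bounded away from zero, it can if and only if $s\ge(t+1)/2$. For convex densities with slope and curvature bounded away from zero, the condition is $s\ge(3t+2)/4$. The best attainable exponent jumps at these thresholds. The adaptive sets are polytopes of splines, with dimension of the smallest possible order.

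*Key words and phrases:* Adaptation, cone projection, convex sieve, decreasing density, lower bound, regression splines.

## 1. Introduction and Background

Many shape-restricted density estimators optimize a criterion over one convex set. Grenander (1956) maximized the likelihood over all decreasing densities, and Groeneboom, Jongbloed, and Wellner (2001) studied likelihood and least squares over the decreasing convex ones. The respective rates are $n^{-1/3}$ and $n^{-2/5}$. Smoother densities can be estimated faster, and on a bounded interval the optimal rate is then the same as without the shape (Kiefer (1982), Efromovich (2001)).

Meyer (2012) obtained faster rates from a single projection by using a cone of splines. The rates are $n^{-3/7}$ for decreasing quadratic splines and $n^{-4/9}$ for decreasing convex cubic splines. That paper lists two derivatives among its assumptions, but its approximation bound needs three and four, respectively, and we read the rates in this way. It also observes that shape constraints make the fit less sensitive to the knots. This raises the question of whether a better cone could keep these rates and remain optimal for less smooth densities.

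Some adaptation is known for estimators that use the whole shape class. They converge faster at piecewise constant or piecewise linear functions (Chatterjee, Guntuboyina, and Sen (2015), Guntuboyina and Sen (2015), Bellec (2018)). The log-concave maximum likelihood estimator adapts in the supremum norm, on interior intervals, to Hölder smoothness between one and two (Dümbgen and Rufibach (2009)). These results concern particular sets, and they do not reach the higher smoothness at which splines are useful.

The closest work on general convex sets is by Kur and Rakhlin (2021), who built on Chatterjee (2014). They showed, in regression, that least squares can be unusually accurate at a function only if the set is rich near that function. For classes as small as the bounded monotone functions, their uniform lower bound is of parametric order. Our lower bound starts from the optimality condition used in their Lemma 3.1. We apply it to a set that is specified only through its approximation properties, and we also treat the likelihood.

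In this paper we find the range of adaptation that can be achieved by choosing the set. The answer depends on how strictly the density satisfies the shape assumption. Consider any nonrandom convex sets of decreasing functions that give the rate $n^{-3/7}$ under three derivatives. If nearly flat densities are allowed, the worst-case error under two derivatives is at least of order $n^{-2/7}$. Meyer's estimator attains this order, so no such sets improve on it. If the slope is bounded away from zero, there are polytopes of decreasing quadratic splines that are minimax for every smoothness in $[2,3]$. For $1\le s<2$, the lower bound $n^{-s/7}$ holds again.

The polytopes are constructed in Section 2, and the estimators are defined in Section 3. Section 4 states the lower and upper bounds, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Polytopes of Regression Splines

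### 2.1. Shapes and scales

Put $r=1$ in the decreasing case and $r=2$ in the decreasing and convex case. Let $\mathcal S$ be the square-integrable functions on $(0,1)$ that are non-negative, non-increasing and, if $r=2$, convex. Write $\|\cdot\|$ for the $L_2$ norm.

Fix real numbers $r\le s<t$, and define

$$k_n=n^{1/(2t+1)},\qquad \epsilon_n=k_n^{-t}=(k_n/n)^{1/2},\qquad m_n=k_n^{1+2(t-s)},\qquad \kappa_n^*=\epsilon_nm_n^r .$$

The first two are the usual number of knots and the rate for smoothness $t$. The last two will be the critical dimension and the critical margin of strictness. Note that

$$\epsilon_nm_n^{1/2}=k_n^{1/2-s},\qquad \kappa_n^*=k_n^{\,r-s+(2r-1)(t-s)},\qquad k_n^{r-s}=o(\kappa_n^*). \tag{2.1}$$

The construction depends on a margin $\kappa_n\in(0,1/4]$. Each of its functions is the sum of a trend and a small ripple.

### 2.2. The trend

Let $p$ be the smallest integer with $p\ge\max(t-1,r+1)$. Let $\mathcal G_j$ be the splines of degree $p$ on $[0,1]$ with simple knots at the multiples of $2^{-j}$. Let $j_0$ and $j_1$ be the largest integers with $2^{j_0}\le k_n$ and $2^{j_1}\le n^{1/(2s+1)}$. For a constant $B\ge4$ and $0<\tau<1$, put

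$$\mathcal P(\tau)=\Big\{v\in\mathcal G_{j_1}:\ \int v=1,\ \ \frac{\tau}{B}\le v\le\frac B\tau,\ \ (-1)^iv^{(i)}\ge\tau\kappa_n\ \text{ for }1\le i\le r\Big\}. \tag{2.2}$$

Within the hyperplane $\int v=1$, the compact set $\mathcal P(3/4)$ lies in the interior of the convex set $\mathcal P(1/2)$. Covering it by finitely many small cubes and taking the convex hull gives a polytope $\mathcal P$ with $\mathcal P(3/4)\subset\mathcal P\subset\mathcal P(1/2)$.

Let $Q_{j_0}$ be the orthogonal projection onto $\mathcal G_{j_0}$. For $j>j_0$, let $Q_j$ project onto the orthogonal complement of $\mathcal G_{j-1}$ in $\mathcal G_j$. On that complement choose a polyhedral norm $N_j$ with $\|\cdot\|\le N_j\le2\|\cdot\|$. The roughness of a trend is

$$J(v)=\sum_{j_0<j\le j_1}2^{j/2}N_j(Q_jv).$$

### 2.3. The ripple

For a bounded function $\phi$ that vanishes outside $(0,1)$, with $\int\phi=0$ and $\|\phi\|=1$, write

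$$\phi_{kl}(x)=k^{1/2}\phi(kx-l+1),\qquad l=1,\ldots,k. \tag{2.3}$$

Here we take $\phi$ proportional to the difference of two adjacent B-splines of degree $p$ on a fixed dyadic grid. Given constants $A,R>0$ and $0<\theta\le1$, let $m$ be the power of two in $(\theta m_n/2,\theta m_n]$. Define

$$b(v)=\frac Am\big\{Rk_n^{1/2-s}-J(v)\big\},$$

$$K_n^*=\Big\{v+\sum_{l=1}^ma_l\phi_{ml}:\ v\in\mathcal P,\ \ |a_l|\le b(v)\text{ for all }l\Big\}. \tag{2.4}$$

Since $J$ is a polyhedral seminorm, $K_n^*$ is a polytope of splines of degree $p$. Its dimension is $O(m_n)$, because $\{1+2(t-s)\}(2s+1)>2t+1$ implies $2^{j_1}=o(m_n)$.

## 3. Least-squares and Likelihood Criteria

Let $x_1,\ldots,x_n$ be a random sample from $f$, and write $P_ng=n^{-1}\sum_ig(x_i)$. Let $K_n$ be a nonrandom convex set of functions. The least-squares estimator over $K_n$ minimizes

$$\psi(g)=\|g\|^2-2P_ng .$$

If $K_n$ consists of densities on $[0,1]$, the maximum likelihood estimator maximizes $P_n\log g$. Either estimator is denoted by $\hat f$. Whenever we refer to $\hat f$, we assume that the optimum is finite and attained almost surely, and that a measurable choice has been made.

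The set $K_n$ may be a cone, the unit-area section of a cone, or a set of mixtures. Meyer's estimator, with nonrandom knots, is least squares over the unit-area section of a polyhedral cone. Least squares over $K_n^*$ has the same form, with the cone generated by $K_n^*$.

The purpose of the ripple is to fit noise. For least squares, doing so lowers the criterion by an amount of order $b(v)mn^{-1/2}$. A rougher trend is allowed a smaller ripple, so the trend is effectively charged a multiple of $n^{-1/2}J(v)$. This is a group lasso penalty (Yuan and Lin (2006)) on resolution levels. Selecting whole levels is a known route to adaptation (Kerkyacharian, Picard, and Tribouley (1996)). That fitting noise in extra directions can be harmless, and can act as a penalty, is known in linear regression (Bartlett et al. (2020), Kobak, Lomond, and Sanchez (2020)). In our setting the shape restriction limits the size of the ripple.

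## 4. Rates of Convergence

For $\beta\ge1$, let $\ell$ be the largest integer below $\beta$, and put

$$\|f\|_{(\beta)}=\max_{0\le i\le\ell}\|f^{(i)}\|_\infty+\sup_{x\ne y}\frac{|f^{(\ell)}(x)-f^{(\ell)}(y)|}{|x-y|^{\beta-\ell}} .$$

For $\beta\ge r$ and $0\le\kappa\le1/4$, the class $\mathcal F(\beta,\kappa)$ is defined by the following assumptions.

A1. The function $f$ is a density on $[0,1]$ with $f\ge1/B$.

A2. $\|f\|_{(\beta)}\le B$.

A3. $(-1)^if^{(i)}\ge\kappa$ almost everywhere, for $1\le i\le r$.

The margin $\kappa=\kappa_n\in[0,1/4]$ may depend on $n$, and $\kappa=0$ is the plain shape assumption. An estimator has *rate* $\rho_n$ on classes $\mathcal F_n$ if

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal F_n}P_f\big(\|\hat f-f\|>M\rho_n\big)=0.$$

The minimax rate on $\mathcal F(\beta,\kappa_n)$ is the usual $n^{-\beta/(2\beta+1)}$.

**Theorem 1.** *Let $r\le s<t$, and let $K_n\subset\mathcal S$ be nonrandom convex sets. Suppose the least-squares or the maximum likelihood estimator over $K_n$ has rate $n^{-t/(2t+1)}$ on $\mathcal F(t,\kappa_n)$. Suppose also that either*

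(a) *$\kappa_n/\kappa_n^*\to0$, or*

(b) *$K_n$ lies in a linear space of dimension $o(m_n)$.*

*Then*

$$\liminf_{n\to\infty}\ n^{s/(2t+1)}\sup_{f\in\mathcal F(s,\kappa_n)}\ \inf_{g\in K_n}\|g-f\|>0. \tag{4.1}$$

The conclusion concerns the distance to $K_n$, so it bounds the error for every sample. The next result shows that both (a) and (b) are sharp.

**Theorem 2.** *Let $r\le s<t$ and $\liminf\kappa_n/\kappa_n^*>0$. The constants in (2.4) can be chosen so that, for large $n$, $K_n^*$ is a polytope of densities in $\mathcal S$, of dimension $O(m_n)$, and both estimators over $K_n^*$ have the following properties.*

(i) *They have rate $n^{-\beta/(2\beta+1)}$ on $\mathcal F(\beta,\kappa_n)$ for every $\beta\in[s,t]$.*

(ii) *If $\kappa_n=\kappa$ is constant, they have rate $n^{-\beta/(2t+1)}$ on $\mathcal F(\beta,\kappa)$ for every $\beta\in(r,s)$.*

### 4.1. Case of no margin

If $\kappa_n=0$, condition (a) always holds. Hence no sequence of nonrandom convex subsets of $\mathcal S$ gives the minimax rate on two of the classes $\mathcal F(\beta,0)$, $\beta\ge r$, with either criterion. In the decreasing case, the proof uses the assumed rate only at linear densities.

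For $r=1$, the bound (4.1) is attained by least squares over the decreasing densities in $\mathcal G_{j_0}$. This estimator has rate $n^{-\beta/(2t+1)}$ on $\mathcal F(\beta,0)$ for $1\le\beta\le t$, as shown at the end of the Appendix. For $t=3$ it is Meyer's estimator with equally spaced knots.

### 4.2. Case of a fixed margin

By (2.1), $\kappa_n^*$ is bounded exactly when $s$ is at least

$$s_*=\frac12+\Big(1-\frac1{2r}\Big)t ,$$

and $r<s_*<t$. Applying Theorem 2 at $s_*$, and Theorem 1 below $s_*$, gives the following.

**Corollary 1.** *Fix $0<\kappa\le1/4$ and $t>r$. Consider least-squares or maximum likelihood estimators, over nonrandom convex subsets of $\mathcal S$, that have the minimax rate on $\mathcal F(t,\kappa)$. The best rate they can have on $\mathcal F(s,\kappa)$ is*

$$n^{-s/(2s+1)}\quad\text{if }s_*\le s\le t,\qquad\qquad n^{-s/(2t+1)}\quad\text{if }r<s<s_* .$$

*One sequence of polytopes attains all of these rates.*

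Table 1 gives the two cases that correspond to Meyer (2012). In both, $p=r+1$, so $K_n^*$ lies inside her cone for a finer set of knots.

Table 1. Best rates with a fixed margin, subject to the minimax rate at $t$.

| Shape | $t$ | $s_*$ | Rate at $s_*$ | Rate for $r<s<s_*$ | Dimension needed at $s_*$ |
|---|---|---|---|---|---|
| decreasing | $3$ | $2$ | $n^{-2/5}$ | $n^{-s/7}$ | $n^{3/7}$ |
| decreasing and convex | $4$ | $7/2$ | $n^{-7/16}$ | $n^{-s/9}$ | $n^{2/9}$ |

### 4.3. Sets without the shape restriction

The obstruction in Theorem 1(a) comes from requiring the candidate functions to have the shape.

**Theorem 3.** *Let $r\le s<t$. Omit the derivative inequalities in (2.2), and take $\theta=1$. For suitable $A$ and $R$ and large $n$, the set (2.4) is a polytope of densities. Both estimators over it have rate $n^{-\beta/(2\beta+1)}$ on $\mathcal F(\beta,0)$ for every $\beta\in[s,t]$.*

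Projecting this estimator onto the closed convex set of densities in $\mathcal S$ cannot increase its $L_2$ error. Thus a two-step method of the kind studied by Mammen et al. (2001) adapts in cases where no single shape-restricted projection does.

## 5. Discussion

Once the minimax rate at $t$ is required, a shape-restricted convex set can improve on the fixed-knot bias $k_n^{-s}$ only if both the margin and the dimension reach their critical orders. At those orders it can already be fully minimax. The dimension needed is large: adaptation between two and three derivatives takes order $n^{3/7}$, although ordinary splines for these two problems need only $n^{1/5}$ and $n^{1/7}$ knots.

Theorem 1 remains true for classes in which the density may vanish, since enlarging the classes strengthens its hypothesis and weakens its conclusion. The proofs of Theorems 2 and 3 use A1. The results do not cover data-driven knots, explicit penalties, or unimodal densities with an interior mode. The polytopes serve to show that the lower bound is sharp, and we make no claim about their small-sample behavior or computational cost.

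## Appendix: Convergence Rate Proofs

Let $w=1$ for least squares and $w=1/f$ for maximum likelihood. Put

$$\nu(g)=P_n(wg)-\int wgf,\qquad \|g\|_n^2=P_ng^2,$$

and write $\nu_1$ for $\nu$ with $w=1$. Always $1/B\le f\le B$, so $1/B\le w^2f\le B$. The positive constants $c$ and $C$ do not depend on $n$ or $f$, and all probability statements are uniform in $f$.

### A.1. Three lemmas

**Lemma 1.** *For $\phi$ as in (2.3), let $S_k=\sum_{l=1}^k|\nu(\phi_{kl})|$. There are $c_1,C_1>0$, depending only on $\phi$ and $B$, such that if $k\to\infty$ and $k\le n$, then with probability tending to one*

$$c_1kn^{-1/2}\le S_k\le C_1kn^{-1/2}.$$

*Proof.* The variable $Y=(w\phi_{kl})(x_1)$ satisfies $1/B\le EY^2\le B$, $|EY|\le Bk^{-1/2}$, and $|Y|\le Ck^{1/2}$. For large $k$, the variable $U=n^{1/2}\nu(\phi_{kl})$ therefore has $1/(2B)\le EU^2\le B$ and $EU^4\le3B^2+Ck/n$. Hölder's inequality gives $E|U|\ge(EU^2)^{3/2}(EU^4)^{-1/2}\ge c$. So $ES_k$ is of exact order $kn^{-1/2}$.

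Changing one observation changes $S_k$ by at most $Ck^{1/2}/n$. The Efron–Stein inequality gives $\operatorname{var}S_k\le Ck/n$, and Chebyshev's inequality finishes the proof. ∎

**Lemma 2.** *Let $\mathcal H_j$ be the piecewise polynomials of degree at most $2p$ on $2^j$ equal intervals. There is $C_2$, depending only on $p$ and $B$, such that with probability at least $1-C2^{-j}$,*

$$|\nu(g)|\le C_2(2^j/n)^{1/2}\|g\|\qquad\text{for all }g\in\mathcal H_j .$$

*Proof.* The piecewise Legendre orthonormal basis $(\chi_l)$ has $(2p+1)2^j$ elements, and $\sum_l\chi_l^2\le C2^j$. Let $\boldsymbol Y_i$ be the vector with entries $(w\chi_l)(x_i)$, centered at its mean. The supremum of $|\nu(g)|/\|g\|$ is the length of $n^{-1}\sum_i\boldsymbol Y_i$.

We have $|\boldsymbol Y_i|^2\le C2^j$, and the covariance matrix $\boldsymbol\Sigma$ of $\boldsymbol Y_i$ has eigenvalues at most $B$. Hence

$$E\Big(\sum_{i\ne i'}\boldsymbol Y_i'\boldsymbol Y_{i'}\Big)^2=2n(n-1)\operatorname{tr}\boldsymbol\Sigma^2\le Cn^22^j .$$

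The off-diagonal sum exceeds $n2^j$ with probability at most $C2^{-j}$, and the diagonal sum is at most $Cn2^j$. ∎

The lower bound uses the densities $f_V=1+Vq$, $0<V\le1/2$, where

$$q(x)=\frac12-x\quad(r=1),\qquad q(x)=\frac{(2-x)^2}2-\frac76\quad(r=2).$$

They satisfy $2/3\le f_V\le17/12$, $\|f_V\|_{(\beta)}\le3$ for all $\beta\ge1$, and $(-1)^if_V^{(i)}\ge V$ for $1\le i\le r$. The next lemma limits the noise that a shape-restricted function near $f_V$ can fit.

**Lemma 3.** *Let $f=f_V$, where $V$ may depend on $n$, and let $d$ be an integer with $\log n\le d\le n^{1/2}$. There are random variables $Z=O_P((d/n)^{1/2})$ and $W=O_P(1)$ such that, for all $g\in\mathcal S$,*

$$|\nu(g-f)|\le Z\big(\|g-f\|+Vd^{-r}\big),\qquad \|g-f\|_n\le W\big(\|g-f\|+Vd^{-r}\big).$$

*Proof.* Divide $(0,1)$ into $d$ equal intervals. Subdivide the first at the points $2^{-i}/d$, $i\ge1$, and subdivide the last symmetrically. For a resulting interval $I$, let $2I$ be the concentric interval of twice the length. The intervals $2I$ lie in $(0,1)$ and have bounded overlap. Let $[h]_I$ be $\sup_I|h|$ plus the total variation of $h$ on $I$.

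We first show that if $h$ is monotone or convex on $2I$, then

$$[h]_I\le C|I|^{-1/2}\|h\|_{L_2(2I)}. \tag{A.1}$$

By scaling, take $|I|=1$. Each subinterval of $2I$ of length $1/6$ contains a point where $|h|\le6^{1/2}\|h\|_{L_2(2I)}$. Choose such points in the first and last thirds of each component of $2I\setminus I$. On $I$, a monotone $h$ lies between its values at the two inner points. Between those points, the slope of a convex $h$ lies between the slopes of the left and right chords, which are bounded by $C\|h\|_{L_2(2I)}$. This gives (A.1).

Let $L$ be the Taylor polynomial of $f$ of degree $r-1$ at the center of $I$. Then (A.1) applies to $g-L$, while $[f-L]_{2I}\le CV|I|^r$. Squaring and summing over $I$, we get

$$\sum_I|I|\,[g-f]_I^2\le C\big(\|g-f\|+Vd^{-r}\big)^2. \tag{A.2}$$

Put $Z_I=|I|^{-1/2}\sup|\nu_1(1_{I'})|$, with the supremum over intervals $I'\subset I$. Since $[w]_I\le C$, integration by parts gives

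$$|\nu((g-f)1_I)|\le CZ_I|I|^{1/2}[g-f]_I .$$

By (A.2) and Cauchy–Schwarz, the first assertion holds with $Z=C(\sum_IZ_I^2)^{1/2}$.

To bound $Z$, condition on the number of observations in $I$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality. This gives $EZ_I^2\le C/n$. We use that bound for the $O(d+\log n)$ intervals with $|I|\ge1/n$. For the others, $EZ_I\le4|I|^{1/2}$, and these bounds sum to $O(n^{-1/2})$. Thus $EZ\le C(d/n)^{1/2}$.

By (A.2), the second assertion holds with $W^2=C\sup_IP_n(1_I)/|I|$. Consider the event $P_n(1_I)>(M+2)|I|$. If $|I|\ge1/n$, its probability is at most $2/(M^2n|I|)$ by Chebyshev's inequality. These bounds sum to at most $C/M^2$, because $d^2\le n$. If $|I|<1/n$, its probability is at most $\min(2/M,2n|I|)\le2(n|I|/M)^{1/2}$. These bounds sum to at most $CM^{-1/2}$. Hence $W=O_P(1)$. ∎

### A.2. Proof of Theorem 1

Draw the sample from $f=f_V$, with $V=\max(2\kappa_n,k_n^{r-s}/2)$. Then $f\in\mathcal F(t,\kappa_n)$, so $e=\hat f-f$ satisfies $\|e\|=O_P(\epsilon_n)$.

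*The noise fitted by the estimator.* Let $d=\lceil(V/\epsilon_n)^{1/r}\rceil$. For large $n$ we have $k_n/2\le d\le n^{1/2}$ and $Vd^{-r}\le\epsilon_n$. By Lemma 3,

$$\|g-f\|_n\le W(\|g-f\|+\epsilon_n)\quad\text{for all }g\in K_n, \tag{A.3}$$

and $\nu(e)=O_P(\epsilon_n(d/n)^{1/2})$. Under (a), (2.1) gives $V=o(\kappa_n^*)$, and hence $d=o(m_n)$.

Under (b), $K_n$ and $f$ lie in a space of dimension $D=o(m_n)$. Its members that vanish almost everywhere form a finite-dimensional subspace, and almost surely they all vanish on the sample. An orthonormal basis $(\chi_l)$ of a complement satisfies $\sum_lE\nu(\chi_l)^2\le BD/n$. Therefore $\nu(e)=O_P(\epsilon_n(D/n)^{1/2})$.

In either case, (2.1) shows that there are numbers $\eta_n\to0$ with

$$\nu(e)=O_P\big(\eta_nk_n^{1/2-s}n^{-1/2}\big). \tag{A.4}$$

*The optimality condition.* We claim that for every $g\in K_n$, with $h=g-f$,

$$\nu(h)\le\nu(e)+\|h\|\,\|e\|+B^2\|h\|_n\|e\|_n . \tag{A.5}$$

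For least squares, $\psi(g)=\|g-f\|^2-2\nu(g)-\|f\|^2$. Differentiating along the segment from $\hat f$ to $g$ gives

$$\nu(h-e)\le\int e(h-e)\le\|h\|\,\|e\|.$$

For maximum likelihood, the same differentiation gives $P_n(g/\hat f)\le1$. Since $g\ge0$ and $1/\hat f\ge(2f-\hat f)/f^2$ at the observations,

$$1\ge P_n\{(1+h/f)(1-e/f)\}=1+\nu(h)-\nu(e)-P_n(he/f^2).$$

Here we used $\int h=\int e=0$. This proves (A.5).

*A competitor that fits more noise.* Suppose (4.1) fails. Along a subsequence there are then numbers $\Delta_n=o(k_n^{-s})$ such that each member of $\mathcal F(s,\kappa_n)$ is within $\Delta_n$ of a member of $K_n$. Choose integers $k\ge k_n$, with $k/k_n\to\infty$ so slowly that

$$\Delta_n=o(k^{-s}),\qquad \eta_nk_n^{1/2-s}=o(k^{1/2-s}),\qquad k^{2s+1}=o(n). \tag{A.6}$$

The last requirement can be met because $s<t$. Put $T_n=k^{1/2-s}n^{-1/2}$. By (A.4), $\nu(e)=o_P(T_n)$.

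In (2.3), now take $\phi$ infinitely differentiable with compact support in $(0,1)$. For $\omega\in\{-1,1\}^k$, define

$$f_\omega=f+c_0k^{-s-1/2}\sum_{l=1}^k\omega_l\phi_{kl}.$$

For a small constant $c_0$, we have $\|f_\omega-f\|_{(s)}\le1$, and

$$\|(f_\omega-f)^{(i)}\|_\infty\le k_n^{r-s}/4\le V/2,\qquad 0\le i\le r.$$

Hence $f_\omega\in\mathcal F(s,\kappa_n)$ and $f_\omega\le2$. Choose nonrandom $g_\omega\in K_n$ with $\|g_\omega-f_\omega\|\le\Delta_n$.

Since $g_\omega\ge0$, the function $w(f_\omega-g_\omega)$ is at most $2B$. Its second moment is at most $B\Delta_n^2$. The one-sided Bernstein inequality needs only these two bounds (Boucheron, Lugosi, and Massart (2013, Chap. 2)). Together with a union bound, it shows that with probability at least $1-2^k\exp(-k)$,

$$\max_\omega\nu(f_\omega-g_\omega)\le C\big\{\Delta_n(k/n)^{1/2}+k/n\big\}=o(T_n).$$

Now let $\omega_l$ be the sign of $\nu(\phi_{kl})$, and put $h=g_\omega-f$. By Lemma 1, with probability tending to one,

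$$\nu(h)\ge c_0k^{-s-1/2}S_k-o(T_n)\ge\frac{c_0c_1}2T_n . \tag{A.7}$$

On the other hand, (A.6) gives $\|h\|=O(k^{-s})$ and $\epsilon_n\le(k/n)^{1/2}=o(k^{-s})$. By (A.3), $\|h\|_n=O_P(k^{-s})$ and $\|e\|_n=O_P(\epsilon_n)$. The right side of (A.5) is therefore

$$o_P(T_n)+O_P\big(k^{-s}(k_n/n)^{1/2}\big)=o_P(T_n).$$

This contradicts (A.7). ∎

### A.3. Proof of Theorems 2 and 3

We use the standard approximation property of splines (de Boor and Fix (1973), Schumaker (2007, Chap. 6)). If $\|f\|_{(\beta)}\le B$ and $1\le\beta\le p+1$, there are $v_j\in\mathcal G_j$ with

$$\|f^{(i)}-v_j^{(i)}\|_\infty\le C2^{-j(\beta-i)}\qquad\text{for all integers }0\le i<\beta, \tag{A.8}$$

where $C$ depends only on $p$ and $B$. For a density $f$, adding a constant to $v_j$ lets us assume that $\int v_j=1$.

We first prove Theorem 2(i). Since $\kappa_n\le1/4$, its hypothesis and (2.1) imply that $s>r$ and $k_n^{r-s}=o(\kappa_n)$. Fix $\beta\in[s,t]$ and $f\in\mathcal F(\beta,\kappa_n)$. Put

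$$v^*=v_{j_1},\qquad d=n^{1/(2\beta+1)},\qquad \rho=d^{-\beta}=(d/n)^{1/2}\ge\epsilon_n .$$

*Choice of the constants.* By (A.8), $\|f-v^*\|_\infty\le C\rho$. The derivatives of $f-v^*$ up to order $r$ are $O(k_n^{r-s})=o(\kappa_n)$. So $v^*\in\mathcal P(3/4)$ for large $n$. For $j_0<j\le j_1$,

$$\|Q_jv^*\|\le\|v^*-v_{j-1}\|\le C2^{-j\beta}. \tag{A.9}$$

We can thus fix $R$, independently of $\beta$ and $f$, so that $J(v^*)\le Rk_n^{1/2-s}$. Then $b(v^*)\ge0$. Take $A=C_2/c_1$, with the constants of Lemmas 1 and 2 for the $\phi$ of Section 2.3.

By (2.1), each ripple $u=\sum_la_l\phi_{ml}$ allowed in (2.4) satisfies

$$\|u^{(i)}\|_\infty\le CAR\,\epsilon_nm_n^{1/2}m^{i-1/2},\qquad0\le i\le r,$$

with $C$ independent of $\theta$. For $1\le i\le r$ this is at most $CAR\,\theta^{r-1/2}\kappa_n^*$. Fix $\theta$ so small that the latter is at most $\kappa_n/2$ for large $n$. The case $i=0$ now gives $\|u\|_\infty\le C\epsilon_n$. Since $\mathcal P\subset\mathcal P(1/2)$, for large $n$ every member of $K_n^*$ is a density in $\mathcal S$ with values in $[1/(4B),4B]$.

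*The basic inequality.* We work on the event that Lemma 1 holds with $k=m$, and that Lemma 2 holds for $\nu$ and $\nu_1$ at all levels $j_0\le j\le j_1$. Its probability tends to one. For $z\in\mathcal G_{j_1}$ we have $z^2\in\mathcal H_{j_1}$ and $\|z\|_\infty\le C2^{j_1/2}\|z\|$, so

$$|\nu_1(z^2)|\le C2^{j_1}n^{-1/2}\|z\|^2.$$

As $2^{j_1}\le n^{1/3}$, it follows for large $n$ that

$$\|z\|_n^2\ge\|z\|^2/(2B). \tag{A.10}$$

Write $\hat f=\hat v+\hat u$ as in (2.4), and let $z=\hat v-v^*$. We compare $\hat f$ with

$$g^*=v^*+b(v^*)\sum_{l=1}^m\operatorname{sign}\{\nu(\phi_{ml})\}\phi_{ml}\in K_n^*.$$

Both $\|g^*-f\|_\infty$ and $\|\hat f-f-z\|_\infty$ are at most $C\rho$. We claim that

$$c\|z\|^2\le C\rho^2+\nu(\hat f-g^*). \tag{A.11}$$

For least squares, this follows from $\|\hat f-f\|^2\le\|g^*-f\|^2+2\nu(\hat f-g^*)$.

For maximum likelihood, the ratios $y=(g-f)/f$, $g\in K_n^*$, lie in a fixed compact subset of $(-1,\infty)$. On that set, $y-Cy^2\le\log(1+y)\le y-cy^2$. Consequently

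$$\nu(g^*-f)-C\rho^2\le P_n\log(g^*/f)\le P_n\log(\hat f/f)\le\nu(\hat f-f)-c\|\hat f-f\|_n^2 ,$$

and (A.10) gives (A.11).

*The induced penalty.* We have $\nu(\hat u)\le b(\hat v)S_m$ and $\nu(g^*-v^*)=b(v^*)S_m$. Hence

$$\nu(\hat f-g^*)\le\nu(z)+\lambda n^{-1/2}\{J(v^*)-J(\hat v)\},\qquad\lambda=\frac{An^{1/2}S_m}m\in[C_2,AC_1].$$

Applying Lemma 2 to each $Q_jz$ gives $\nu(z)\le C_2\epsilon_n\|z\|+C_2n^{-1/2}J(z)$. Therefore

$$c\|z\|^2\le C\rho^2+C_2\epsilon_n\|z\|+\lambda n^{-1/2}\{J(z)+J(v^*)-J(\hat v)\}. \tag{A.12}$$

By the triangle inequality,

$$N_j(Q_jz)+N_j(Q_jv^*)-N_j(Q_j\hat v)\le2\min\{N_j(Q_jz),N_j(Q_jv^*)\}.$$

Use the first entry of the minimum when $2^j\le d$. Use the second, with (A.9), when $2^j>d$. The last term of (A.12) is then at most

$$Cn^{-1/2}\big(d^{1/2}\|z\|+d^{1/2-\beta}\big)=C(\rho\|z\|+\rho^2).$$

Thus $\|z\|\le C\rho$, and so $\|\hat f-f\|\le C\rho$. This proves (i).

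For (ii), take $v^*=v_{j_0}$ and $\rho=k_n^{-\beta}\ge\epsilon_n$. Since $\beta>r$ and $\kappa>0$ is fixed, (A.8) again gives $v^*\in\mathcal P(3/4)$ for large $n$. Now $J(v^*)=0$ and $J(z)=J(\hat v)$. The derivation of (A.12) is unchanged and its last term vanishes, so $\|\hat f-f\|\le C\rho$.

For Theorem 3, membership of $v^*$ in $\mathcal P(3/4)$ needs only the case $i=0$ of (A.8). The only bound needed on the ripples is $\|u\|_\infty\le C\epsilon_n$, which holds with $\theta=1$. The proof of (i) then applies with no condition on the margin. ∎

### A.4. The fixed-knot estimator

It remains to verify the rate stated in Section 4.1. DeVore (1977) showed that a monotone $f$ with $\|f\|_{(\beta)}\le B$, $1\le\beta\le p+1$, has an approximation $v\in\mathcal G_{j_0}$, monotone in the same direction, with $\|v-f\|_\infty\le C2^{-j_0\beta}$. Under A1, adding a constant makes $v$ a density for large $n$. By Lemma 2, with probability tending to one, least squares over the decreasing densities in $\mathcal G_{j_0}$ satisfies

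$$\|\hat f-f\|^2\le\|v-f\|^2+2C_2\epsilon_n\|\hat f-v\|.$$

For $\beta\le t$, this gives $\|\hat f-f\|\le Ck_n^{-\beta}$.
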